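\documentclass{llncs}
\usepackage{amsfonts,amsmath}
\numberwithin{equation}{section}

\begin{document}

\title{Three Buyers Suffice: Prior-free Pay-Your-Bid Mechanisms with Almost Full Revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the sale of one item to $n$ buyers whose positive values are known to one another but not to the seller. Each buyer submits one number, the item is always allocated, and bids are paid either by everyone or by the winner alone. Mirrokni, Muthukrishnan and Nadav asked whether a prior-free auction can earn a constant fraction of the highest value $V$ in equilibrium. The best earlier guarantee loses a factor that grows with the ratio of the two highest values.

For every $n\ge3$, every $\epsilon>0$ and either payment scheme, we give a mechanism that has a pure Nash equilibrium and earns at least $(1-\epsilon)V$ in every pure or mixed Nash equilibrium. Its allocation rule is discontinuous and not anonymous. For $n\ge4$ we also give a scale-free variant of quasi-proportional allocation with a unique pure equilibrium. With roles assigned publicly at random, it earns at least $(1-\epsilon)(1-3/n)V$ in expectation. With two buyers who do not overbid, no mechanism of this format guarantees any constant fraction of $V$.
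\end{abstract}

\section{Introduction}

We begin with an example. One ad slot is for sale, and three advertisers value it at $10^6$, $1$ and $1$. They know each other's values. The seller does not even know their order of magnitude, and the slot has to be filled. A second price auction collects $1$. A reserve price just below $10^6$ would collect nearly everything, but the seller neither knows where to put it nor may leave the slot empty.

The two small advertisers can solve both problems. One of them names the price through his bid, and the other takes the slot if the price is refused. The first gains nothing from a refusal, so a tiny reward is enough to guide his choice. We turn this idea into an auction that works for all positive values and is not told who the large advertiser is.

\paragraph{Prior-free Revenue and the Highest Value.}
Let $V$ be the highest value and $\alpha$ its ratio to the second highest. Mirrokni, Muthukrishnan and Nadav~\cite{MMN} studied {\em quasi-proportional} mechanisms, where buyer $i$ wins with probability proportional to a weight $w(b_i)$ of her bid. For two buyers with values $\alpha$ and $1$, and $w(b)=b^\gamma$ with $0<\gamma\le1$, they showed that the all-pay revenue is
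\begin{equation}\label{eq:mmn}
(1+\alpha)\frac{\gamma\alpha^\gamma}{(1+\alpha^\gamma)^2}\sim\gamma\alpha^{1-\gamma}.
\end{equation}
When only the winner pays, they obtained $\Omega(\alpha^{1/2})$ for $w(b)=b$ and $\Omega(\alpha^{2/3})$ for $w(b)=\sqrt b$. They left two questions open.

\medskip
{\noindent\bf 1.} Can a prior-free auction earn a constant fraction of $V$ in equilibrium and remain nearly efficient?

The best previous guarantee we know of in this line of work is due to Nguyen and Vojnovi\'c~\cite{NV10}. Their mechanism always allocates the item and earns $\Omega(V/\log^{1+\epsilon}(1+\alpha))$; Lu, Teng and Yu~\cite{LTY} have a similar bound for truthful auctions with reserve prices. Nguyen and Vojnovi\'c also gave negative answers for particular classes of auctions. They proved an upper bound of $o(V/\log\alpha)$ for truthful auctions and a class of generalized first-price auctions~\cite{NV10}, and showed that auctions satisfying certain continuity and monotonicity conditions do no better than truthful ones~\cite{NV11}.

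\medskip
{\noindent\bf 2.} Can quasi-proportional allocation be changed so that its revenue survives the arrival of many small buyers?

With a fixed weight function, the advantage over the second price auction disappears as $n$ grows~\cite{MMN,NV11,WBL}. Wen, Bax and Li~\cite{WBL} recover revenue by tuning the weights to both $n$ and $\alpha$, which requires knowledge of the values.

\medskip
{\noindent\bf Our Contribution.}
We answer both questions positively. We keep the format of~\cite{MMN}: complete information among the buyers, one sealed bid each, all-pay or winners-pay payments, and an item that is always allocated. Only the allocation rule changes.

{\noindent\bf 1.} For $n\ge3$ and either payment scheme, our {\em cyclic mechanism} has a pure equilibrium, and all its pure and mixed equilibria have revenue and efficiency at least $(1-\epsilon)V$ (Theorem~\ref{thm:main}). This is our main result. No equilibrium of any mechanism earns more than $V$. The rule is not continuous, monotone or anonymous, and its equilibrium is not unique.

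{\noindent\bf 2.} For $n\ge4$ we let two buyers set a floor under the denominator of the quasi-proportional rule. The resulting rule is scale-free, continuous at positive bids and monotone in each buyer's own bid. Its pure equilibrium is unique and has a closed form. If roles are drawn at random and announced before bidding, the expected revenue is at least $(1-\epsilon)(1-3/n)V$ (Theorem~\ref{thm:floor}).

{\noindent\bf 3.} Two features of these mechanisms are necessary, provided buyers do not bid above their values.

{\bf 3.1.} There must be a third buyer. For two buyers the logarithmic loss holds for arbitrary allocation rules and mixed equilibria (Theorem~\ref{thm:two}). For all-pay mechanisms we prove a sharp inequality, which~\eqref{eq:mmn} meets with equality.

{\bf 3.2.} If a rule is monotone in a buyer's own bid, a rival's higher bid must sometimes help her (Theorem~\ref{thm:mono}).

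\medskip
Several of our ideas come from implementation theory. Letting other agents set the price that an agent faces goes back to Hurwicz~\cite{Hur} and Walker~\cite{Wal}, who also arranges the agents in a cycle. The special role of a third agent is familiar from Maskin~\cite{Mas}, and small lotteries that reward accurate reports from Abreu and Matsushima~\cite{AM}. Near-full revenue from completely informed players was already known for richer formats; for example, Chen, Hassidim and Micali~\cite{CHM} obtain it in the subgame-perfect equilibrium of an extensive-form mechanism. Our task is to obtain it when a buyer's only message is also her payment. We use the folklore device of carrying information in the low-order digits of a bid, together with the quantile loss of Koenker and Bassett~\cite{KB}.

Kawamori~\cite{Kaw} studies pure equilibria of arbitrary all-pay rules. He shows that a seller who knows the values can earn exactly $V$ in every such equilibrium when $n\ge3$, and that no single rule earns exactly $V$ for all values. In particular, the all-pay part of Theorem~\ref{thm:main} fails for $\epsilon=0$.

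\section{Preliminaries}

There are $n$ buyers with values $v_1,\dots,v_n>0$, listed in no particular order, and $V=\max_i v_i$. An {\em allocation rule} is a Borel map from bid vectors $b\in[0,\infty)^n$ to winning probabilities $x_i(b)\ge0$ with $\sum_i x_i(b)=1$. It does not depend on the values. A {\em mechanism} is an allocation rule together with one of two payment schemes.
\begin{enumerate}
\item {\bf All-pay.} Buyer $i$ has utility $u_i(b)=v_ix_i(b)-b_i$.
\item {\bf Winners-pay.} Buyer $i$ has utility $u_i(b)=x_i(b)(v_i-b_i)$.
\end{enumerate}

An {\em equilibrium} is a Nash equilibrium of the complete-information game. It may be mixed unless we call it pure. A bid is {\em optimal} if it maximizes a buyer's expected utility against the strategies of the others. In equilibrium, bids are almost surely optimal. An equilibrium has {\em no overbidding} if $b_i\le v_i$ almost surely for all $i$. This is automatic for all-pay mechanisms, and we assume it only in our impossibility results.

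The {\em revenue} is the expected total payment, and the {\em efficiency} is the expected value of the winner. Their difference is the sum of the expected utilities. Since bidding zero is free, every equilibrium satisfies $\text{revenue}\le\text{efficiency}\le V$.

If a buyer with value $v$ changes her bid from $b$ to $b'$, and her winning probability changes from $x$ to $x'$, then her utility changes by
\begin{equation}\label{eq:change}
A\,(x'-x)-B\,(b'-b),\qquad
(A,B)=\begin{cases}(v,1)&\text{for all-pay,}\\ (v-b,x')&\text{for winners-pay.}\end{cases}
\end{equation}
Throughout, $0<\epsilon<1$.

\section{Quasi-proportional allocation with a floor: A warm-up}

A dominant buyer bids little in a quasi-proportional mechanism because her own weight makes up most of the denominator. We remove this effect by keeping the denominator slightly above the total weight.

Let $n\ge4$. Buyers $1$ and $2$ are {\em referees}, buyer $3$ takes whatever is left over, and the buyers in $C=\{4,\dots,n\}$ are {\em contestants}. Put
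\[
\eta=\frac\epsilon8,\quad K=\Big\lceil\frac{2(1+\ln n)}{\epsilon}\Big\rceil,\quad
\gamma=\frac K{K+1},\quad \xi=\frac1{4K},\quad z_-=1-2\eta,\quad z_+=1-\eta .
\]
Let $w(b)=b^k$, where $k=\gamma$ for all-pay and $k=K$ for winners-pay. When all bids other than $b_3$ are positive, define
\[
P=b_1^2/b_2,\qquad \sigma=\sum_{i\in C}w(b_i),\qquad z=\sigma/w(P),
\]
and allocate by
\begin{gather*}
x_i=(1-2\eta)\frac{w(b_i)}{\max\{\sigma,w(P)\}}\quad(i\in C),\\
x_1=\eta\min\{1,(z_-/z)^\xi\},\qquad x_2=\eta\min\{1,(z/z_+)^\xi\}.
\end{gather*}
Otherwise, each buyer $i\ne3$ receives $1/n$ if $b_i>0$ and nothing if $b_i=0$. In both cases buyer $3$ receives the remaining probability. The rule is unchanged when all bids are scaled by the same factor, and each $x_i$ is nondecreasing in $b_i$. It is continuous wherever the bids other than $b_3$ are positive.

We now find all pure equilibria. A buyer $i\ne3$ gets nothing by bidding zero, and a small positive bid gives her positive utility. (For all-pay, this is because every exponent of her own bid is below $1$.) So these buyers bid positive amounts.

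\paragraph{Referees.}
As a function of his own bid, referee $j$ receives $\eta\min\{1,(b_j/b_j^*)^{e_j}\}$. Here $b_j^*$ is determined by the other bids, and $e_1=2k\xi$ and $e_2=k\xi$ are at most $1/2$. His utility is strictly concave on $[0,b_j^*]$ and decreasing afterwards. Hence $b_j$ is optimal exactly when either $b_j<b_j^*$ and the derivative vanishes, or $b_j=b_j^*$ and the left derivative is nonnegative. This derivative has the sign of $\hat b_j(z)-b_j$, where $\hat b_j(z)=e_jv_jx_j$ for all-pay and $\hat b_j(z)=e_jv_j/(1+e_j)$ for winners-pay. Thus both referees bid optimally if and only if
\begin{equation}\label{eq:ref}
z\in[z_-,z_+],\qquad
\begin{array}{l}
b_1\le\hat b_1(z),\text{ with equality unless }z=z_-,\\[2pt]
b_2\le\hat b_2(z),\text{ with equality unless }z=z_+.
\end{array}
\end{equation}

\paragraph{Contestants.}
Assume~\eqref{eq:ref}, so that $z<1$. Near her current bid, contestant $i$ receives $(1-2\eta)(b_i/P)^k$, and at any other bid this expression is an upper bound on what she receives. The utility computed from this expression has one positive critical point, which is its global maximum and has positive value. So $b_i$ is optimal if and only if it is that point: $b_i=\gamma v_ix_i$ for all-pay, and $b_i=\gamma v_i$ for winners-pay. In both cases she pays $\gamma v_ix_i$ in expectation, and the condition reads
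\begin{equation}\label{eq:con}
w(b_i)/w(P)=(c\gamma v_i/P)^K ,
\end{equation}
where $c=1-2\eta$ for all-pay and $c=1$ for winners-pay. Summing over $C$ gives
\[
P=P(z):=c\gamma\Big(\sum_{i\in C}v_i^K\Big)^{1/K}z^{-1/K}.
\]
The share of buyer $3$ is positive and independent of his bid, so he bids zero.

\paragraph{Solving the conditions.}
On $[z_-,z_+]$ let $H(z)=\hat b_1(z)^2/(\hat b_2(z)P(z))$. Positive bids $b_1,b_2$ satisfying~\eqref{eq:ref} and $b_1^2/b_2=P(z)$ exist exactly in the following cases, and they are then unique:
\[
z=z_-,\ H(z)\ge1;\qquad z_-<z<z_+,\ H(z)=1;\qquad z=z_+,\ H(z)\le1 .
\]
Now $H$ is a positive multiple of $z^{1/K-3\xi}=z^{\xi}$ for all-pay, and of $z^{1/K}$ for winners-pay. It is continuous and strictly increasing, so exactly one $z$ qualifies. This $z$ determines the referees' bids and, through~\eqref{eq:con}, the contestants' bids. These bids do satisfy $\sigma/w(P)=z$, so they form the unique pure equilibrium.

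By~\eqref{eq:con} and the power mean inequality, the contestants pay
\[
\gamma(1-2\eta)z\,\frac{\sum_{i\in C}v_i^{K+1}}{\sum_{i\in C}v_i^{K}}
\ \ge\ \gamma(1-2\eta)^2n^{-1/K}\max_{i\in C}v_i .
\]
The coefficient is at least $1-4\eta-(1+\ln n)/K\ge1-\epsilon$. We have proved the following.

\begin{theorem}\label{thm:floor}
For $n\ge4$, either payment scheme and all positive values, the mechanism above has a unique pure equilibrium, with revenue at least $(1-\epsilon)\max_{i\in C}v_i$. If roles are assigned uniformly at random and announced before bidding, the expected revenue is at least $(1-\epsilon)(1-3/n)V$.
\end{theorem}

\section{Equilibrium: Existence and Structure}

The warm-up loses revenue when the highest buyer is not a contestant. We now let every buyer play all three roles. Let $n\ge3$ and read indices modulo $n$. Buyer $i+1$ will set a threshold for buyer $i$, and buyer $i+2$ will take what these two forfeit. Put
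\[
\delta=\frac{\epsilon^2}{100n},\qquad \lambda=\delta^2,\qquad q=\delta^3,\qquad \kappa=\delta^8,\qquad M=1-n(\delta+\lambda)\ge0.98 .
\]
Let $h=\delta^2$ for all-pay and $h=\delta^3$ for winners-pay, and let $G=\{(1+h)^k:k\in\mathbb Z\}$.

The {\em base} $p_i$ of a positive bid $b_i$ is the largest point of $G$ not above it. Its {\em signal} is $\theta_i=\min\{1,(b_i/p_i-1)/\kappa\}$. A zero bid has base and signal $0$. Since $\kappa<h$, every pair $(p,\theta)\in G\times[0,1]$ is available, and the cheapest bid producing it is $p(1+\kappa\theta)$.

Let $\phi(p)=p/(1+p)$. We read $\theta_{i+1}$ as a guess of $\phi(p_i)$. The {\em threshold} $r_i$ is the largest $p\in G\cup\{0\}$ with $\phi(p)\le\theta_{i+1}$, and $r_i=\infty$ if $\theta_{i+1}=1$. Buyer $i$ is {\em short} if $p_i<r_i$. The guess earns the {\em score}
\[
s_{i+1}=1-\max\big\{(1-q)(\theta_{i+1}-\phi(p_i)),\ q(\phi(p_i)-\theta_{i+1})\big\}\in[0,1]
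\]
if $b_{i+1}>0$, and $s_{i+1}=0$ otherwise. The {\em leader} $\ell$ is the buyer with the largest base, with ties going to the smallest index in $\{1,\dots,n\}$.

\begin{definition}
The {\em cyclic mechanism} divides the unit of probability into the following lots.
\begin{enumerate}
\item A main lot of size $M$. The leader receives the fraction $\lambda$ if $p_\ell<r_\ell$, the fraction $1-\lambda$ if $p_\ell=r_\ell$, and all of it if $p_\ell>r_\ell$. Buyer $\ell+2$ receives the rest.
\item For each $i$, a lot of size $\delta$. It goes to buyer $i+2$ if $i$ is short, and to $i$ otherwise.
\item For each $i$, a lot of size $\lambda$. Buyer $i+1$ receives the fraction $s_{i+1}$, and buyer $i+2$ receives the rest.
\end{enumerate}
\end{definition}

Write $\mu_i$ for the fraction of the main lot that $i$ receives. Then
\begin{equation}\label{eq:x}
x_i=M\mu_i+\delta\,\mathbf 1[p_i\ge r_i]+\lambda s_i+c_i ,
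\end{equation}
where $c_i=\delta\,\mathbf 1[i-2\text{ is short}]+\lambda(1-s_{i-1})$. We use two facts.
\begin{description}
\item[(F1)] The bid $b_i$ has no effect on $r_i$, on $c_i$, or on whether $i-2$ is short. It affects $\mu_i$ only through $p_i$, and $\mu_i$ is the same at all bases where $i$ does not lead.
\item[(F2)] If $i-2$ is not short, then $\mu_i$ is nondecreasing in $p_i$, and $\mu_i\le\lambda$ unless $i$ leads with $p_i\ge r_i$.
\end{description}
Fact (F1) holds because $i+1$, $i-1$ and $i-2$ all differ from $i$ when $n\ge3$. For (F2), observe that $i$ receives a fraction of at most $\lambda$ while she does not lead. Once she leads, she receives a nondecreasing fraction of at least $\lambda$.

\begin{lemma}\label{l:exist}
For all positive values, the cyclic mechanism has a pure equilibrium.
\end{lemma}
\begin{proof}
Fix a buyer $m$ with $v_m=V$. Her base $p^*$ is the smallest point of $G$ that is at least $(M+\lambda)V$ for all-pay, or at least $(1-\delta/2)V$ for winners-pay. All other buyers use a common base $p_0\in G$ with $p_0\le\lambda\min_jv_j/2$. Each buyer $i$ bids $p_i(1+\kappa\phi(p_{i-1}))$. Then $r_i=p_i$, $s_i=1$ and $c_i=0$ for all $i$.

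A buyer $j\ne m$ has $x_j\ge\delta+\lambda$ and $b_j\le\lambda v_j$, so
\begin{equation}\label{eq:low}
u_j\ge(x_j-\lambda)v_j\ge\delta v_j .
\end{equation}
Buyer $m$ has $x_m\ge M+\delta$. Since $(1+h)(1+\kappa)\le1+2h$, her bid is at most $(M+3\lambda)V$ for all-pay and at most $(1-\delta/3)V$ for winners-pay. In both cases $u_m\ge\delta V/4$. In particular, $A\ge\delta v_i/4$ in~\eqref{eq:change} for every buyer $i$. We go through the possible deviations.

{\em A buyer $i$ keeps her base.} A higher signal costs more and lowers her score. Lowering the signal by $\Delta$ loses probability $\lambda q\Delta$ and lowers the bid by at most $\kappa v_i\Delta$. This is unprofitable because $\delta\lambda q/4>\kappa$.

{\em A buyer $j\ne m$ changes her base.} At a lower base she is short and has utility at most $(x_j-\delta)v_j$. At a higher base where she does not lead, she bids more and receives no more. If she leads, she bids at least $p^*$. Her utility is then at most $(M+\delta+\lambda)v_j-p^*\le\delta v_j$ for all-pay, and at most $\delta v_j/2$ for winners-pay. By~\eqref{eq:low}, none of these is profitable.

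{\em Buyer $m$ changes her base.} At a lower base she is short, so by (F2) her utility is at most $2\lambda V<\delta V/4$. At a higher base she gains probability at most $M\lambda$, and her bid rises by at least $(h-\kappa)p^*$. For all-pay, this rise is at least $(\lambda-\kappa)(M+\lambda)V\ge M\lambda V$. For winners-pay we may assume $x'\ge x_m\ge M$, and then~\eqref{eq:change} is at most
\[
(\delta V/2)M\lambda-M(h-\kappa)p^*=M\big(hV/2-(h-\kappa)p^*\big)<0 .
\]
So no deviation is profitable. \qed
\end{proof}

Next we show that in any equilibrium, a buyer's threshold is a low quantile of her own base.

\begin{lemma}\label{l:quant}
In every equilibrium and for every $i$, almost surely $0<b_i<v_i$ and $r_i\in G$. Every value $r$ that $r_i$ takes with positive probability satisfies
\[
\Pr[p_i<r]\le q\qquad\text{and}\qquad\Pr[p_i\le r]\ge q/2 .
\]
Consequently, $i$ is short with probability at most $q$.
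\end{lemma}
\begin{proof}
Fix a buyer $j$ and the other bids, and compare the zero bid with a bid $b\in G$ tending to $0$. The bid $b$ has signal $0$, so its score is at least $1-q\ge1/2$. If some other bid is positive, $\mu_j$ is eventually the same for $b$ as for $0$. If all other bids are zero, then $\mu_j=1$ at $b$. Thus $\liminf x_j(b,b_{-j})\ge x_j(0,b_{-j})+\lambda/2$ by~\eqref{eq:x}. By Fatou's lemma, the equilibrium utility of $j$ exceeds that of the zero bid by at least $\lambda v_j/2$. So every optimal bid $b$ is positive and satisfies $v_j-b\ge\lambda v_j/2$.

Now let $j=i+1$ and $t=\phi(p_i)$, so that $t\in(0,1)$ almost surely. Take an optimal bid of $j$, with base $p$ and signal $\theta$. It must be the cheapest such bid, $p(1+\kappa\theta)$. By (F1), the signal affects $x_j$ only through $\lambda s_j$. As a function of $\theta$, the expected score has right derivative $q-\Pr[t\le\theta]$ and left derivative $q-\Pr[t<\theta]$. If $D$ is either of these, then by~\eqref{eq:change} the corresponding derivative of the utility is $A\lambda D-B\kappa p$. Since $A\ge\lambda v_j/2$, $0\le B\le1$ and $p\le v_j$, we have
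\[
0\le\frac{B\kappa p}{A\lambda}\le\frac{2\kappa}{\lambda^2}\le\frac q2 .
\]
Optimality therefore gives
\[
\Pr[t\le\theta]\ge q/2\ \text{ if }\theta<1,\qquad \Pr[t<\theta]\le q\ \text{ if }\theta>0 .
\]
The first inequality excludes $\theta=0$ and the second excludes $\theta=1$, so both apply. The threshold $r$ determined by $\theta$ then lies in $G$. The two bounds on $r$ follow because $p_i<r$ implies $t<\theta$, and $t\le\theta$ implies $p_i\le r$. The last claim follows because $p_i$ and $r_i$ are independent. \qed
\end{proof}

Fix an equilibrium, and let $\bar x_i(b)$ be the expected allocation of buyer $i$ when she bids $b$, with base $p$. Combining~\eqref{eq:x}, (F1), (F2) and Lemma~\ref{l:quant} gives
\begin{equation}\label{eq:xbar}
\bar x_i(b)\le M\Pr[\,i\text{ leads with base }p,\text{ and }p\ge r_i\,]+3\delta ,
\end{equation}
since the remaining terms add up to at most $(\lambda+q)+2\delta+2\lambda\le3\delta$.

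\section{Revenue of Pay-Your-Bid Mechanisms}

We first bound the revenue of the cyclic mechanism from below. We then prove upper bounds for two buyers and for monotone rules.

\subsection{Revenue for three or more buyers.}

By Lemma~\ref{l:quant}, each buyer sometimes uses a base that does not exceed her threshold. Yet the leader is rewarded for exceeding hers. A buyer passes up this reward only if she has almost no surplus left.

\begin{lemma}\label{l:util}
In every equilibrium of the cyclic mechanism, each buyer $i$ has expected utility at most $5\delta v_i$.
\end{lemma}
\begin{proof}
Since $\Pr[p_i\le r]\to0$ as $r\to0$, Lemma~\ref{l:quant} shows that there is a smallest value $\underline r$ that $r_i$ takes with positive probability. It also gives $\Pr[p_i\le\underline r]>0$, so $i$ has an optimal bid $b\in(0,v_i)$ with base $p\le\underline r$. Let $y$ be the probability that this bid leads and $r_i=p$. By~\eqref{eq:xbar}, $\bar x_i(b)\le My+3\delta$.

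The bid $(1+h)b$ has the next base and the same signal. On the event defining $y$, it raises $x_i$ by $M\lambda$. By (F2), it lowers $x_i$ only if $i-2$ is short, which has probability at most $q$. So it raises the expected allocation by at least $M\lambda y-q$. As $b$ is optimal, \eqref{eq:change} gives $A(M\lambda y-q)\le hb$. Since $0<A\le v_i$, it follows that
\[
AMy\le(h/\lambda)\,b+\delta v_i .
\]
For all-pay we have $h=\lambda$, and the utility is $A\bar x_i(b)-b\le4\delta v_i$. For winners-pay we have $h=\delta\lambda$, and the utility is $A\bar x_i(b)\le5\delta v_i$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $0<\epsilon<1$, and fix either payment scheme. For all positive values, the cyclic mechanism has a pure equilibrium, and every pure or mixed equilibrium has revenue and efficiency at least $(1-\epsilon)V$.
\end{theorem}
\begin{proof}
Existence is Lemma~\ref{l:exist}. Fix an equilibrium and a buyer $m$ with $v_m=V$, and put $\tau=\sqrt\delta$. Call a buyer {\em weak} if her value is below $(1-\tau)V$, and {\em strong} otherwise. We claim that the leader is weak with probability at most $10\tau$.

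We may assume that there is a weak buyer. Let $\bar p$ be the largest base that any weak buyer uses with positive probability, and let $j$ be a weak buyer who uses it. It exists because bases lie in $G\cap(0,V]$, and it satisfies $\bar p\le(1-\tau)V$. Let $\pi$ be the probability that all strong buyers have bases at most $\bar p$. A weak buyer leads with probability at most $\pi$, so it suffices to bound $\pi$.

If $r_m>\bar p$ with positive probability, then $\pi\le\Pr[p_m\le\bar p]\le q$ by Lemma~\ref{l:quant}. Otherwise, by bidding $(1+h)\bar p$, buyer $m$ takes the whole main lot with probability at least $\pi$.
\begin{itemize}
\item For winners-pay, this gives her utility at least $M\pi(\tau-h)V$.
\item For all-pay, buyer $j$ has nonnegative utility from some bid with base $\bar p$, so~\eqref{eq:xbar} gives $\bar p\le(M\pi+3\delta)(1-\tau)V$. The deviation therefore gives $m$ at least $M\pi V-(1+h)\bar p\ge(M\pi\tau-3\delta-h)V$.
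\end{itemize}
In both cases Lemma~\ref{l:util} yields $M\pi\tau\le9\delta$. Hence $\pi\le10\tau$, as claimed.

With probability at least $1-10\tau-nq$, the leader is strong and nobody is short. She then receives at least $M(1-\lambda)$. So the efficiency is at least
\[
(1-10\tau-nq)\,M(1-\lambda)(1-\tau)V\ge(1-11\tau-2n\delta)V .
\]
The utilities add up to at most $5n\delta V$ by Lemma~\ref{l:util}. The revenue is thus at least $(1-11\sqrt\delta-7n\delta)V\ge(1-\epsilon)V$. \qed
\end{proof}

\begin{remark}
For $n=2$, let the seller keep everything that the definition passes to buyer $i+2$ or $\ell+2$. Then $c_i=0$, only the leader receives any of the main lot, and (F2) holds unconditionally. The same proofs give a pure equilibrium, and revenue at least $(1-\epsilon)V$ in every equilibrium. In equilibrium the item stays unsold with probability at most $\epsilon$. We show next that the option of not selling is essential here.
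\end{remark}

\subsection{Revenue for two buyers.}

Let $\rho:[1,\infty)\to[0,\infty)$ be continuous. A two-buyer mechanism {\em supports} $\rho$ if, whenever the values are $\alpha v$ and $v$ in either order with $\alpha\ge1$, some equilibrium with no overbidding has revenue at least $\rho(\alpha)v$. The mechanism must always allocate the item, but is otherwise arbitrary.

\begin{theorem}\label{thm:two}
If a two-buyer mechanism supports $\rho$, then
\[
\int_1^\infty\frac{\rho(\alpha)}{\alpha(1+\alpha)}\,d\alpha\le\frac12\quad\text{(all-pay)},\qquad
\int_1^\infty\frac{\rho(\alpha)}{\alpha^2}\,d\alpha\le9\quad\text{(winners-pay)}.
\]
In particular, $\rho(\alpha)$ cannot be $\Omega(\alpha/\log\alpha)$.
\end{theorem}
\begin{proof}
In both parts we compare two equilibria. We let each buyer play her strategy from the one in which her value is lower, and call this the {\em crossed profile}. It is a unilateral deviation from each of the two equilibria. Let $X$ be the probability that buyer $1$ wins in it.

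{\em All-pay.} This part rests on the fact that the game is strategically zero-sum in the sense of~\cite{MV}. For $c\in(0,1)$ take $v_1=1/(1-c)$ and $v_2=1/c$, and fix an equilibrium as in the definition. Let $\bar b_i(c)$ be the expected bid of buyer $i$, and $a_i(c)$ her utility divided by her value. The winning probabilities add up to $1$, so
\[
\Phi(c):=a_1(c)+c\,\bar b_2(c)=1-a_2(c)-(1-c)\,\bar b_1(c)\in[0,1].
\]
For $c<c'$, the crossed profile gives
\[
X-(1-c')\,\bar b_1(c)\le a_1(c'),\qquad 1-X-c\,\bar b_2(c')\le a_2(c).
\]
Adding these, we get $\Phi(c')-\Phi(c)\ge(c'-c)(\bar b_1(c)+\bar b_2(c'))$. Summing over consecutive multiples of $1/N$ shows that
\[
\frac1N\sum_{k=2}^{N-2}\big(\bar b_1(k/N)+\bar b_2(k/N)\big)\le1 .
\]
For $c\ge1/2$, the revenues at $c$ and at $1-c$ are both at least $\rho(c/(1-c))/c$. Taking limits of Riemann sums on compact subintervals gives $2\int_{1/2}^1\rho(c/(1-c))\,dc/c\le1$. The substitution $\alpha=c/(1-c)$ turns this into the stated bound.

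{\em Winners-pay.} Fix $t\in(1/81,1]$. For each integer $k\ge0$, fix an equilibrium as in the definition for the values $(t9^k,9^{-k})$. Let $a_i^k$ and $\pi_i^k$ be the utility and the expected payment of buyer $i$, each divided by her value. With $\pi^k=\pi_1^k+\pi_2^k$, we have $a_1^k+a_2^k+\pi^k=1$.

Let $k\ge1$, and let $\beta\in[0,1]$ be the random ratio of buyer $1$'s bid to her value in equilibrium $k-1$. Each of her optimal bids wins there with probability at least $a_1^{k-1}$, so $a_1^{k-1}\,\mathbb E\beta\le\pi_1^{k-1}$. Used as a deviation in equilibrium $k$, the same bid wins with probability at most $a_1^k/(1-\beta/9)\le a_1^k(1+\beta/8)$. Taking expectations, and arguing symmetrically for buyer $2$, we obtain
\begin{align*}
X&\le a_1^k+\tfrac18\big(\pi_1^{k-1}+(a_1^k-a_1^{k-1})^+\big),\\
1-X&\le a_2^{k-1}+\tfrac18\big(\pi_2^{k}+(a_2^{k-1}-a_2^{k})^+\big),
\end{align*}
where $y^+=\max\{y,0\}$. Put $g=a_1^k+a_2^{k-1}-1$. Then $a_1^k-a_1^{k-1}=g+\pi^{k-1}$ and $a_2^{k-1}-a_2^k=g+\pi^k$. Adding the two inequalities gives $0\le g+\frac14(g^++\pi^{k-1}+\pi^k)$. Hence $g\ge-\frac14(\pi^{k-1}+\pi^k)$ whatever the sign of $g$, and so
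\[
a_2^{k-1}-a_2^k\ge\tfrac34\pi^k-\tfrac14\pi^{k-1}.
\]
Summing over $k$ yields $\frac12\sum_{k\ge1}\pi^k\le a_2^0+\frac14\pi^0\le1$.

For $k\ge1$, buyer $1$ has the higher value, so the revenue is at most $t9^k\pi^k$. Therefore $\sum_{k\ge1}\rho(t81^k)/(t81^k)\le2$. Integrating against $dt/t$ over $(1/81,1]$ gives $\int_1^\infty\rho(\alpha)\alpha^{-2}\,d\alpha\le2\ln81<9$. \qed
\end{proof}

The all-pay bound is sharp. For the revenue curve~\eqref{eq:mmn}, the integral equals $\int_1^\infty\gamma\alpha^{\gamma-1}(1+\alpha^\gamma)^{-2}\,d\alpha=1/2$. So for each $\gamma\in(0,1]$, no two-buyer all-pay mechanism supports a continuous curve that is at least~\eqref{eq:mmn} everywhere and larger somewhere.

\subsection{Revenue for monotone rules.}

In the warm-up, a contestant's share increases with the bid of referee $2$. Some effect of this kind is unavoidable. The following statement is in the spirit of~\cite{NV11}, and assumes no continuity.

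\begin{theorem}\label{thm:mono}
Let $n\ge2$, and suppose that $x_1$ is nondecreasing in $b_1$ and nonincreasing in every other bid. For either payment scheme and every $c\in(0,1)$, there are values at which every equilibrium with no overbidding has revenue at most $4cV$.
\end{theorem}
\begin{proof}
For $S\subseteq\{2,\dots,n\}$, let $t\mathbf 1_S$ be the vector of rival bids equal to $t$ on $S$ and to $0$ elsewhere. The function $f_S(b)=\lim_{t\downarrow0}x_1(b,t\mathbf 1_S)$ is nondecreasing and bounded. So we can choose $V$ with $f_S(V)-f_S(cV)\le c$ for all $S$. Then choose $t\in(0,cV/n]$ with $x_1(cV,t\mathbf 1_S)\ge f_S(cV)-c$ for all $S$, and take the values $(V,t,\dots,t)$.

If nobody overbids and $S$ is the set of rivals with positive bids, then
\[
x_1(b)\le f_S(V)\le x_1(cV,t\mathbf 1_S)+2c\le x_1(cV,b_{-1})+2c .
\]
By bidding $cV$, buyer $1$ thus loses probability at most $2c$ and pays at most $cV$. Hence she pays at most $3cV$ in equilibrium. The other buyers together pay at most $cV$. \qed
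\end{proof}

\section{Concluding Remarks}

When the item must be allocated and buyers do not overbid, the best fraction of $V$ that a prior-free pay-your-bid mechanism can guarantee is $0$ for two buyers and arbitrarily close to $1$ for three or more. Our mechanisms depend on the buyers' knowledge of one another, and our guarantees concern exact equilibria. The incentives that keep the signals accurate are very small, so it is natural to ask what survives in approximate equilibria or under no-regret learning. We also leave open whether a rule that is at once anonymous, continuous and monotone in each buyer's own bid can guarantee a constant fraction of $V$.

\end{document}
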